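# Sharp Two-Order Isometry Thresholds for the $TL_\alpha^\epsilon$ Strategy in Affine Matrix Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Peng, Li, Jia and Wen gave a condition under which minimizing their nonconvex $TL_\alpha^\epsilon$ function solves the affine matrix rank minimization problem. It compares an upper isometry constant $U_k$ with a lower isometry constant $L_s$ of a different order. We determine the asymptotically best condition of this form for every pair of orders, every concave penalty and every lower bound $a$ on the nonzero singular values of the solution. Our sufficient condition holds at each finite rank $r$ and allows $k=1$. For $TL_\alpha^\epsilon$ with $\alpha\le 1/2$, the optimal bound on $U_k/L_s$ is asymptotic to $c(k/s)(1+a/\epsilon)^{2-4\alpha}(s/r)^3$ as $s/r\to\infty$. The explicit function $c$ starts at $27/4$ and reaches its final value $256/27$ exactly at $k/s=1/3$. At the orders used by Cui et al., the admissible ratio grows by a factor of more than $75k^2$.

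**Index Terms.** Affine matrix rank minimization, $TL_\alpha^\epsilon$ function, equivalence, restricted isometry property, sharp threshold.

## I. Introduction

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ and data $b$, affine matrix rank minimization asks for

$$(\mathrm{AMRM})\qquad \min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b .$$

The problem is NP-hard, so the rank is usually replaced by a surrogate. Guarantees for surrogates are expressed through

$$L_s=\min_{\operatorname{rank}X\le s,\ \|X\|_F=1}\|\mathcal A(X)\|_2^2,\qquad U_k=\max_{\operatorname{rank}X\le k,\ \|X\|_F=1}\|\mathcal A(X)\|_2^2 ,$$

or through the restricted isometry constant $\delta_s=\max\{1-L_s,U_s-1\}$.

For the nuclear norm this theory began with Recht, Fazel and Parrilo [2]. The sharp condition for recovering rank $r$ is $\delta_{tr}<\sqrt{(t-1)/t}$ when $t\ge4/3$ [3], and $\delta_{tr}<t/(4-t)$ when $t<4/3$ [4]. See [5] for recent work on regularized versions.

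For $\ell_p$ minimization with $p<1$, Foucart and Lai [6] worked with the ratio $U_s/L_s$. Zhang and Li [7] found the sharp bound at order $2r$, and Chen and Wan [8] treated orders between $r$ and $2r$. Counterexamples with a one-dimensional kernel go back to Davies and Gribonval [9]. At higher orders, Song and Xia [10] proved that $\delta_{(1+u)r}<(1+u^{1-2/p})^{-1/2}$ suffices, and left its sharpness open. For $p=1/2$ this allows $U_s/L_s$ up to about $4u^3$. Such conditions carry over to Schatten-$p$ minimization [11]–[13], and [14] treats a related two-parameter penalty. For $\ell_1$ minimization, Lecué and Mendelson [15] showed that an upper bound of order one is enough, without seeking the best constant.

Cui et al. [1] introduced, for $0\le\alpha<1$ and $\epsilon>0$,

$$\varphi_\alpha^\epsilon(y)=\frac{y^{1/2}}{(y+\epsilon)^{1/2-\alpha}},\qquad TL_\alpha^\epsilon(X)=\sum_i\varphi_\alpha^\epsilon(\sigma_i(X)),$$

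together with the problem

$$(\mathrm{TLAMRM})\qquad \min_X\ TL_\alpha^\epsilon(X)\quad\text{s.t.}\quad\mathcal A(X)=b .$$

Their main theorem assumes $\alpha\le1/2$ and $\epsilon\le1/3$. It states that a rank-$r$ solution of (AMRM) is the unique solution of (TLAMRM) if, for some $k>2r$,

$$\frac{1+\delta_k}{1-\delta_{2r+k}}<\epsilon^{2-4\alpha}\,\frac{k}{8r^3}.\tag{1}$$

We find the optimal replacement for (1), with the two orders chosen independently and with the size of the solution taken into account. The bound turns out to be cubic in the lower order. It improves as $\epsilon$ decreases, and lowering the upper order to one costs asymptotically a factor of at most $1024/729$. For Schatten-$1/2$ minimization, which is the case $\alpha=1/2$, the leading constant $4$ of [10] rises to $256/27$, and to $27/4$ when only $U_1$ is controlled.

Section II collects the notation and five lemmas. Section III proves the main theorem, Section IV makes it explicit for $TL_\alpha^\epsilon$, and Section V concludes.

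## II. Notation and preliminary results

### A. Notation

Singular values are listed in decreasing order and extended by zeros. We set $0/0=0$. For $a\ge0$, let $\mathcal X_{r,a}$ be the set of matrices of rank at most $r$ whose nonzero singular values are at least $a$.

A *penalty* is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(y)>0$ for $y>0$. We write $T_\varphi(X)=\sum_i\varphi(\sigma_i(X))$.

Every $\varphi_\alpha^\epsilon$ is a penalty. Indeed, write it as $y^\alpha\,(y/(y+\epsilon))^{1/2-\alpha}$ if $\alpha\le1/2$, and as $y^{1/2}(y+\epsilon)^{\alpha-1/2}$ otherwise. In both cases it is a product of nonnegative powers of increasing concave functions, with exponents summing to at most one.

Define

$$\Delta=\{P=(A,B)=(w^2+z,\ (1-w)^2+z):\ w\in\mathbb R,\ z\ge0\},$$

$$\pi(P)=w^2/A,\qquad \theta(P)=(1-w)^2/B .$$

Since $w=(1+A-B)/2$ is affine in $P$, the set $\Delta=\{A\ge w^2\}$ is closed and convex. The functions $\pi,\theta$ are convex and lower semicontinuous on it.

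**Definition 1.** Let $h\in(0,\infty)^N$, $s>0$ and $k\ge0$. Points $P_1,\dots,P_N\in\Delta$ are *$(s,k)$-admissible* if $\sum\pi(P_i)\le s$ and $\sum\theta(P_i)\le k$. Put

$$\Gamma_{s,k}(h)=\sup\frac{\sum h_i^2A_i}{\sum h_i^2B_i},$$

with the supremum over admissible families. For $t,x,\beta>0$ and $\tau\ge0$, the two-level version is

$$\Gamma(t,\tau;x,\beta)=\sup\left\{\frac{A_0+x\beta^2A_1}{B_0+x\beta^2B_1}:\ \begin{matrix}\pi(P_0)+x\pi(P_1)\le t\\ \theta(P_0)+x\theta(P_1)\le\tau\end{matrix}\right\}.\tag{2}$$

A zero denominator gives the value $\infty$. Both quantities are at least $1$, as the point $(1+z,z)$ with large $z$ shows. If $h$ consists of $r$ entries $1$ and $M$ entries $\beta$, then averaging the points within each block gives

$$\Gamma_{s,k}(h)=\Gamma(s/r,k/r;M/r,\beta).\tag{3}$$

### B. Preliminary results

The first two lemmas refine Maurey's sampling argument as used in [15, Lemma 2.7]. The weight in the first proof is modelled on Sampford's sampling design [16].

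**Lemma 1.** *Let $s\ge1$ be an integer. Let $f$ be a polynomial on $\mathbb R^N$ of degree at most two that is affine in each variable. If $f(\mathbf 1_S)\ge0$ whenever $|S|\le s$, then $f\ge0$ on $\{p\in[0,1]^N:\sum p_i\le s-1\}$.*

*Proof.* Suppose the minimum is negative. Choose a minimizer $p$ for which $I=\{i:0<p_i<1\}$ is smallest. Then $I\neq\emptyset$. Also $\sum p_i=s-1$, since otherwise $f$ would be constant along a coordinate in $I$, which could be lowered to $0$.

Hence $\ell=\sum_{i\in I}p_i$ is a positive integer and $|I|\ge\ell+1$. Freeze the coordinates outside $I$. Then $f(\mathbf 1_S)\ge0$ for all $S\subseteq I$ with $|S|\le\ell+1$.

The first- and second-order optimality conditions give

$$f(p+z)=f(p)-\lambda\sum z_i-z^\top Cz\qquad(z\in\mathbb R^I),$$

where $C$ is symmetric with zero diagonal and $z^\top Cz\le0$ whenever $\sum z_i=0$. By Schoenberg's theorem [17], such a matrix has the form $C_{ij}=\frac12\|v_i-v_j\|^2$ for Euclidean vectors $v_i$. Translate them so that $\sum p_iv_i=0$, and put

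$$W=\sum p_i\|v_i\|^2,\qquad e(S)=\sum_{i,j\in S,\ i\ne j}\langle v_i,v_j\rangle .$$

Taking $z=-p$ gives $0\le f(p)+\ell(\lambda-W)$, so $\lambda>W$. Taking $z=\mathbf 1_S-p$ with $|S|=\ell+1$ gives $0\le f(p)-\lambda+W+e(S)$. Therefore

$$e(S)>0\quad\text{whenever }|S|=\ell+1.\tag{4}$$

If $|I|=\ell+1$, then $\sum v_i=\sum(1-p_i)v_i$ is a convex combination of the $v_i$. Thus $\|\sum v_i\|^2\le\sum\|v_i\|^2$, contradicting (4).

Now let $|I|>\ell+1$. Form $S$ by including each $i$ independently with probability $p_i$, and let $\xi_i$ be its indicator. Define

$$\omega(S)=\mathbf 1_{|S|=\ell+1}\sum_{l\in I\setminus S}p_l,\qquad \mu=\mathbb E(\ell-|S|)_+ .$$

Since $\mathbb E|S|=\ell$, we have $\mu=\mathbb E(|S|-\ell)_+\ge\Pr(|S|=\ell+1)$.

Fix $i\neq j$ and let $Z=|S\setminus\{i,j\}|$. For $l\ne i,j$, conditioning on $\xi_l$ shows that

$$p_l\Pr(l\notin S,\ Z=\ell-1)=\mathbb E\big[(p_l-\xi_l)\mathbf 1_{Z\le\ell-1}\big].$$

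Summing over $l$ and using the independence of $\xi_i,\xi_j,Z$, we get

$$\begin{aligned}\mathbb E[\omega(S)\xi_i\xi_j]&=p_ip_j\,\mathbb E\big[(\ell-\xi_i-\xi_j-Z)\mathbf 1_{Z\le\ell-1}\big]\\&=p_ip_j\big(\mu-\Pr(|S|=\ell+1,\ i,j\in S)\big).\end{aligned}$$

Let $V=\sum p_i^2\|v_i\|^2$. Since $\sum p_iv_i=0$, it follows that

$$\mathbb E[\omega(S)e(S)]=-\mu V-\mathbb E\Big[\mathbf 1_{|S|=\ell+1}\Big(\big\|\sum_{i\in S}p_iv_i\big\|^2-\sum_{i\in S}p_i^2\|v_i\|^2\Big)\Big].$$

The right side is at most $(\Pr(|S|=\ell+1)-\mu)V\le0$. The left side is positive by (4), a contradiction. ∎

**Lemma 2.** *Let the quadratic form $F(w)=\sum F_{ij}w_iw_j$ be nonnegative on $s$-sparse vectors, where $s\ge1$. If $z_i\ge0$ and $\sum w_i^2/(w_i^2+z_i)\le s-1$, then $F(w)+\sum F_{ii}z_i\ge0$.*

*Proof.* Put $p_i=w_i^2/(w_i^2+z_i)$ and $\Lambda_i=w_i/p_i$. The polynomial

$$f(y)=\sum_iF_{ii}\Lambda_i^2y_i+\sum_{i\ne j}F_{ij}\Lambda_i\Lambda_jy_iy_j$$

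satisfies the hypothesis of Lemma 1. Hence $0\le f(p)=F(w)+\sum_{w_i\ne0}F_{ii}z_i$. The omitted terms $F_{ii}z_i$ are nonnegative. ∎

The next two lemmas describe which matrices can lie in the kernel of a map with given $L_s$ and $U_k$.

**Lemma 3.** *Let $s\ge2$, $k\ge1$ and $L_s>0$. If $H\ne0$, $\mathcal A(H)=0$, and $h$ lists the nonzero singular values of $H$, then $U_k/L_s\ge\Gamma_{s-1,k-1}(h)$.*

*Proof.* Let $H=\sum h_iu_iv_i^\top$ be a singular value decomposition. Following [11], restrict $\mathcal A$ to this frame by setting $Q(w)=\|\mathcal A(\sum w_ih_iu_iv_i^\top)\|_2^2$. Then $Q(w)=Q(w-\mathbf 1)$. The forms

$$F(w)=Q(w)-L_s\sum h_i^2w_i^2,\qquad G(w)=U_k\sum h_i^2w_i^2-Q(w)$$

are nonnegative on $s$-sparse and $k$-sparse vectors, respectively.

Take an $(s-1,k-1)$-admissible family with parameters $(w_i,z_i)$. Apply Lemma 2 to $F$ at $w$ and to $G$ at $w-\mathbf 1$, and add. The terms containing $Q$ cancel, leaving

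$$U_k\sum h_i^2B_i-L_s\sum h_i^2A_i\ge0 .\qquad∎$$

**Lemma 4.** *Let $s,k\ge1$ be integers and $\gamma=\Gamma_{s,k}(h)<\infty$. There is a linear map on $\mathbb R^{N\times N}$ that annihilates $H=\operatorname{Diag}(h)$ and has $L_s\ge1$ and $U_k\le\gamma$.*

*Proof.* We choose row weights by a minimax argument and then add a correction of rank two.

Let $\mathcal C_s$ be the convex set of $(w,A)\in\mathbb R^N\times\mathbb R^N$ with $A_i\ge w_i^2$ and $\sum w_i^2/A_i\le s$. For $q\in[1,\gamma]^N$, $(w,A)\in\mathcal C_s$ and $(v,B)\in\mathcal C_k$ with $w-v=\mathbf 1$, put

$$\Psi=\sum h_i^2\big[q_i(w_i+v_i)-(q_i-1)A_i-(\gamma-q_i)B_i\big].$$

Given $(w,A,v,B)$, let $z_i=\max\{A_i-w_i^2,B_i-v_i^2\}$. Choose $q_i=\gamma$ if the first term attains the maximum, and $q_i=1$ otherwise. Since $w_i+v_i=w_i^2-v_i^2$,

$$\Psi=\sum h_i^2\big[(w_i^2+z_i)-\gamma(v_i^2+z_i)\big]\le0 .$$

The inequality holds because the points $(w_i^2+z_i,v_i^2+z_i)$ are $(s,k)$-admissible. Now $\Psi$ is affine in $q$, which ranges over a compact convex set, and affine in the remaining variables. By the minimax theorem [18], a single $q$ makes $\Psi\le0$ throughout. Fix this $q$ and define

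$$f(w)=\inf_{(w,A)\in\mathcal C_s}\sum h_i^2(q_i-1)A_i,\qquad g(v)=\inf_{(v,B)\in\mathcal C_k}\sum h_i^2(\gamma-q_i)B_i .$$

These functions are finite, nonnegative, convex, even and homogeneous of degree two. With $\eta=(q_ih_i^2)_i$, the inequality $\Psi\le0$ reads

$$f(w)\ge\langle\eta,2w-\mathbf 1\rangle-g(w-\mathbf 1).$$

The left side is convex and the right side is concave, so an affine function lies between them. Since $f(0)=g(0)=0$, we obtain vectors $p,p'$ with $p+p'=\eta$, and numbers $\xi,\zeta\ge0$, such that

$$f(w)\ge2\langle p,w\rangle-\xi^2,\qquad g(v)\ge2\langle p',v\rangle-\zeta^2,\qquad \xi^2+\zeta^2=\langle p-p',\mathbf 1\rangle .$$

By homogeneity, $\langle p,w\rangle^2\le\xi^2f(w)$ and $\langle p',v\rangle^2\le\zeta^2g(v)$. We may therefore write $p=\xi e$ and $p'=\zeta e'$, where $\langle e,w\rangle^2\le f(w)$ and $\langle e',w\rangle^2\le g(w)$ for all $w$.

Put $E=\langle e,\mathbf 1\rangle$, $R=\sqrt{(E-\xi)^2+\zeta^2}$ and

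$$D=Ee-\eta=(E-\xi)e-\zeta e' .$$

The identity for $\xi^2+\zeta^2$ gives $\langle D,\mathbf 1\rangle=R^2$. Let $e''=D/R$, with $e''=0$ if $R=0$. By the Cauchy–Schwarz inequality, $\langle e'',w\rangle^2\le\langle e,w\rangle^2+\langle e',w\rangle^2$. Hence

$$-f(w)\le\langle e'',w\rangle^2-\langle e,w\rangle^2\le g(w).\tag{5}$$

For a matrix $X$ with rows $X_i$, set $w_i=X_{ii}/h_i$ and $A_i=\|X_i\|_2^2/h_i^2$. Define the quadratic form

$$Q(X)=\sum q_i\|X_i\|_2^2+\langle e'',w\rangle^2-\langle e,w\rangle^2 .$$

If $\Pi$ is the orthogonal projection onto the row space of $X$, then $X_{ii}^2\le\|X_i\|_2^2\,\Pi_{ii}$. Thus $\sum w_i^2/A_i\le\operatorname{rank}X$. By (5), $Q(X)\ge\|X\|_F^2$ when $\operatorname{rank}X\le s$, and $Q(X)\le\gamma\|X\|_F^2$ when $\operatorname{rank}X\le k$.

The associated bilinear form satisfies $Q(H,X)=\langle\eta+D-Ee,w\rangle=0$ for every $X$. In particular $Q(H)=0$, which forces $E\neq0$. Every matrix is therefore a multiple of $H$ plus a matrix with $\langle e,w\rangle=0$, and $Q\ge0$ on the latter. So $Q$ is positive semidefinite, and $Q=\|\mathcal A(\cdot)\|_2^2$ for a map $\mathcal A$ with the required properties. ∎

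For $a=0$, the last lemma is a known consequence of the concave Mirsky inequality [12], [19]. We need a version that uses the lower bound $a$.

**Lemma 5.** *Let $\varphi$ be a penalty, let $X_0\in\mathcal X_{r,a}$ have rank $r$, and let $h_i=\sigma_i(H)$. For $i\le r$ put*

$$h_i'=h_{2r+1-i},\qquad c_i=\max\{a,h_i\},\qquad g_i=\varphi(c_i)-\varphi(c_i-h_i+h_i')\ge0 .$$

*Then*

$$T_\varphi(X_0+H)-T_\varphi(X_0)\ge\sum_{i>2r}\varphi(h_i)-\sum_{i\le r}g_i.\tag{6}$$

*Proof.* Inequality (6) is linear in $\varphi$ and involves finitely many of its values. On a finite set, $\varphi$ agrees with a nonnegative combination of functions $\min\{\cdot,y\}$. We may thus assume $\varphi=\min\{\cdot,y\}$.

Suppose $X=X_0+H$ has exactly $l$ singular values above $y$. Let $X'$ be its best rank-$l$ approximation and let $Z=X_0-X'$. Then $T_\varphi(X)=ly+\|H+Z\|_*$. Also $\operatorname{rank}Z\le r+l$, and $\sigma_i(Z)\ge\sigma_{i+l}(X_0)$ by Weyl's inequality. Mirsky's inequality [20], $\|H+Z\|_*\ge\sum|h_i-\sigma_i(Z)|$, now gives

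$$T_\varphi(X)\ge ly+\sum_{i\le r-l}(\sigma_{i+l}(X_0)-h_i)_++\sum_{i>r+l}h_i .$$

If $l\ge r$, then $T_\varphi(X)-T_\varphi(X_0)\ge(l-r)y+\sum_{i>r+l}h_i\ge\sum_{i>2r}\varphi(h_i)$, and (6) follows.

If $l<r$, then

$$T_\varphi(X)-T_\varphi(X_0)\ge\sum_{i\le r-l}\big[(\sigma_{i+l}(X_0)-h_i)_+-\varphi(\sigma_{i+l}(X_0))+h_i'\big]+\sum_{i>2r}h_i .$$

The function $\sigma\mapsto(\sigma-h_i)_+-\varphi(\sigma)$ is nonincreasing up to $h_i$ and nondecreasing afterwards. Its minimum over $\sigma\ge a$ is therefore attained at $c_i$. Each bracket is at least $c_i-h_i+h_i'-\varphi(c_i)\ge-g_i$, which proves (6). ∎

## III. The optimal equivalence condition for (AMRM) and (TLAMRM)

**Definition 2.** Fix a penalty $\varphi$ and $a\ge0$. A map $\mathcal A$ *recovers* $X_0$ if $X_0$ is the unique minimizer of $T_\varphi$ subject to $\mathcal A(X)=\mathcal A(X_0)$. Let $K(r,s,k)$ be the infimum of $U_k/L_s$ over all maps, of any dimensions, that have $L_s>0$ and fail to recover some $X_0\in\mathcal X_{r,a}$.

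Thus $U_k/L_s<K(r,s,k)$ is the best possible condition of the type (1). If $s\ge2r$ and $L_s>0$, every $X_0\in\mathcal X_{r,a}$ is the unique solution of (AMRM) for its data. Recovery then means that the two problems are equivalent.

The penalty and the level $a$ enter the answer only through

$$\chi(\beta)=\sup_{y\ge a,\ y>0}\frac{\varphi(y)}{\varphi(\beta y)}\in[1,1/\beta]\qquad(0<\beta\le1).$$

Define

$$\kappa(t,\tau)=\inf_{0<\beta\le1}\Gamma(t,\tau;\chi(\beta),\beta).\tag{7}$$

This formula involves five real variables, whatever the rank, the orders and the dimensions.

**Theorem 1.** *Let $\varphi$ be any penalty, for example $\varphi_\alpha^\epsilon$ with $0\le\alpha<1$ and $\epsilon>0$. Let $a\ge0$, and let $r,k\ge1$ and $s\ge2$ be integers.*

*(i) If $L_s>0$ and*

$$\frac{U_k}{L_s}<\kappa\Big(\frac{s-1}r,\frac{k-1}r\Big),\tag{8}$$

*then $\mathcal A$ recovers every $X_0\in\mathcal X_{r,a}$.*

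*(ii) For every $\beta\in(0,1]$ and every integer $M$ with $1\le M<r\chi(\beta)$,*

$$K(r,s,k)\le\Gamma(s/r,k/r;M/r,\beta).$$

*(iii) If $r\to\infty$, $s/r\to t\in(0,\infty)$ and $k/r\to\tau\in[0,\infty)$, then $K(r,s,k)\to\kappa(t,\tau)$.*

*Proof of (i).* The case $X_0=0$ is trivial. Since $\kappa$ is nondecreasing in both arguments, we may assume $\operatorname{rank}X_0=r$. Write $t=(s-1)/r$ and $\tau=(k-1)/r$. Choose $\gamma$ strictly between the two sides of (8). Then $\gamma>1$, because $U_k\ge L_s$.

Suppose that $H\neq0$, $\mathcal A(H)=0$ and $T_\varphi(X_0+H)\le T_\varphi(X_0)$. We use the notation of Lemma 5.

*Step 1: duality.* By Lemma 3, $\sum_{h_i>0}h_i^2(A_i-\gamma B_i)\le0$ for all $(s-1,k-1)$-admissible families. This bounds the value of a convex program.

If $k\ge2$, let $\Delta'=\Delta$. If $k=1$, let $\Delta'=\{\theta=0\}=\{(1+z,z):z\ge0\}$, drop the constraint on $\theta$, and take $\mu=0$ below. In both cases, the family $P_i=(1+z,z)$ with large $z$ satisfies Slater's condition. Lagrange duality gives $\lambda,\mu\ge0$ such that

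$$\sum_i\Phi(h_i)+rC\le0,\tag{9}$$

where

$$C=\lambda t+\mu\tau,\qquad\Phi(y)=\sup_{P\in\Delta'}\big\{y^2(A-\gamma B)-\lambda\pi(P)-\mu\theta(P)\big\}.$$

The function $\Phi$ is finite because $\gamma>1$, and $\Phi(0)=0$.

For each $\beta\in(0,1]$, some pair in the definition of $\Gamma(t,\tau;\chi(\beta),\beta)$ has ratio above $\gamma$. Testing $\Phi$ with this pair gives

$$\Phi(y)+C+\chi(\beta)\Phi(\beta y)>0\qquad(y>0).\tag{10}$$

Taking $\beta=1$ and using $C\ge0$, we see that $\Phi(y)+C>0$.

*Step 2: grouping the singular values.* Let $\nu\ge0$ be the least number with $\Phi(h_j)\ge-\nu\varphi(h_j)$ for all $j>2r$. By (6), $\sum_{j>2r}\Phi(h_j)\ge-\nu\sum_{i\le r}g_i$. So (9) implies

$$\sum_{i\le r}R_i\le0,\qquad R_i=\Phi(h_i)+C+\Phi(h_i')-\nu g_i.\tag{11}$$

If $h_i=0$, then $R_i=C\ge0$. We show that $R_i>0$ whenever $h_i>0$. Since $h_1>0$, this contradicts (11).

*Step 3: each group is positive.* Let $h_i>0$ and $D=\Phi(h_i)+C>0$. If $h_i'=0$, then $\nu=0$ and $R_i=D$.

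Otherwise put $\xi=c_i/h_i\ge1$. For $0<v\le h_i$ we have $\chi(v/h_i)\ge\varphi(c_i)/\varphi(\xi v)$, because $c_i\ge a$. Hence (10) yields

$$\Phi(v)>-D\,\frac{\varphi(\xi v)}{\varphi(c_i)}.\tag{12}$$

By concavity, $\varphi(\xi v)\le\xi\varphi(v)$, so $\nu\le D\xi/\varphi(c_i)$.

The function $y\mapsto\varphi(c_i)-\varphi(c_i-y)$ is convex and vanishes at $0$. Comparing its values at $h_i-h_i'$ and $\xi(h_i-h_i')$ gives $\xi g_i\le\varphi(c_i)-\varphi(\xi h_i')$. Using (12) at $v=h_i'$, we conclude that

$$R_i>D-D\,\frac{\varphi(\xi h_i')}{\varphi(c_i)}-D\,\frac{\varphi(c_i)-\varphi(\xi h_i')}{\varphi(c_i)}=0 .$$

*Proof of (ii).* We may assume that the right side is finite. Choose $y\ge a$, $y>0$, with $M\varphi(\beta y)<r\varphi(y)$. Let

$$H=\operatorname{Diag}(\mathbf 1_r,\beta\mathbf 1_M),\qquad X_0=y\operatorname{Diag}(\mathbf 1_r,\mathbf 0_M).$$

By Lemma 4 and (3), some map annihilates $H$ and has $U_k/L_s\le\Gamma(s/r,k/r;M/r,\beta)$. The feasible matrix $X_0-yH$ has strictly smaller penalty than $X_0$.

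*Proof of (iii).* For $\eta>0$, the map $(A,B)\mapsto(A,B)+\eta(A+B)(1,1)$ sends $\Delta$ into itself. It preserves $w$ and divides both $\pi$ and $\theta$ by at least $1+\eta$. Applied to both points in (2), it changes a ratio $\gamma$ into

$$\psi_\eta(\gamma)=\frac{(1+\eta)\gamma+\eta}{\eta\gamma+1+\eta},$$

which is continuous and increasing on $[0,\infty]$. By (i), for all large $r$,

$$K(r,s,k)\ge\kappa\Big(\frac t{1+\eta},\frac\tau{1+\eta}\Big)\ge\psi_\eta(\kappa(t,\tau)).$$

Letting $\eta\to0$ gives $\liminf K\ge\kappa(t,\tau)$.

For the reverse inequality, fix $\beta$ and a finite $\gamma>\Gamma(t,\tau;\chi(\beta),\beta)$. Take $M=\lceil r\chi(\beta)\rceil-1$. If $K>\gamma$ infinitely often, then (ii) supplies pairs satisfying the corresponding constraints in (2), with

$$(A_0-\gamma B_0)+(M/r)\beta^2(A_1-\gamma B_1)\ge0 .$$

Since $\gamma>1$, the function $A-\gamma B=w^2-\gamma(1-w)^2-(\gamma-1)z$ is bounded above on $\Delta$ and has bounded superlevel sets. A subsequence of the pairs therefore converges. By lower semicontinuity, its limit satisfies the constraints for $(t,\tau;\chi(\beta),\beta)$. Its ratio is at least $\gamma$, a contradiction. Hence $\limsup K\le\kappa(t,\tau)$. ∎

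## IV. Explicit thresholds for the $TL_\alpha^\epsilon$ function

For $\varphi=\varphi_\alpha^\epsilon$,

$$\frac{\varphi(y)}{\varphi(\beta y)}=\beta^{-1/2}\Big(\frac{\beta y+\epsilon}{y+\epsilon}\Big)^{1/2-\alpha},$$

and the inner fraction decreases from $1$ to $\beta$ as $y$ grows. If $\alpha\ge1/2$, then $\chi(\beta)=\beta^{-\alpha}$. The threshold (7) is then that of Schatten-$\alpha$ minimization, whatever $\epsilon$ and $a$ are. If $\alpha\le1/2$, the supremum is at $y=a$, so

$$\frac1{\chi(\beta)^4\beta^2}=\Omega(\beta):=\Big(\frac{a+\epsilon}{a\beta+\epsilon}\Big)^{2-4\alpha}\ge1.\tag{13}$$

For $y>1$ and $\rho\ge0$, define

$$J(y,\rho)=\max_{0\le v\le\min\{\rho,y\}}\Big(\sqrt v+\sqrt{\frac{y-v}{y-1}}\Big),\qquad c(\rho)=\inf_{y>1}y^2J(y,\rho)^2 .$$

The maximum is attained at $v=\min\{\rho,y-1\}$.

**Theorem 2.** *Let $\varphi=\varphi_\alpha^\epsilon$ with $0\le\alpha\le1/2$ and $\epsilon>0$.*

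*(i) The function $c$ is continuous and nondecreasing. Moreover $c(0)=27/4$, and $c(\rho)=256/27$ if and only if $\rho\ge1/3$.*

*(ii) Let $s\ge2r+1$, $k\ge1$, $u=(s-r-1)/r$ and $\rho=(k-1)/(s-r-1)$. If*

$$U_k<c(\rho)\,u^3\Big(\frac{a+\epsilon}{au^{-2}+\epsilon}\Big)^{2-4\alpha}L_s,\tag{14}$$

*then every $X_0\in\mathcal X_{r,a}$ is the unique solution of both (AMRM) and (TLAMRM) for $b=\mathcal A(X_0)$.*

*(iii) If $s/r\to\infty$ and $k/s\to\rho\in[0,\infty)$, with $r$ bounded or not, then*

$$K(r,s,k)\sim c(\rho)\,(1+a/\epsilon)^{2-4\alpha}\,(s/r)^3 .$$

*(iv) For $\alpha=0$, the conclusion of (ii) also holds if $U_1<4(1+\sqrt2)(a/\epsilon)L_{2r+1}$.*

*Proof.* (i) We have $J\ge1$, and $0\le J(y,\rho')-J(y,\rho)\le\sqrt{\rho'-\rho}$ for $\rho'\ge\rho$. Thus $c(\rho)\le c(\rho')\le(1+\sqrt{\rho'-\rho})^2c(\rho)$, which gives monotonicity and continuity. Also $c(0)=\min_{y>1} y^3/(y-1)=27/4$.

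The choice $y=4/3$ gives $c(\rho)\le256/27$, with strict inequality if $\rho<1/3$. If $\rho\ge1/3$, take $v=1/3$ and write $Y=3y>3$. Then

$$yJ(y,\rho)\ge\frac{Y}{3\sqrt3}\Big(1+\sqrt{\frac{3(Y-1)}{Y-3}}\Big)\ge\frac{16}{3\sqrt3}.$$

The last step follows from the identity $3Y^2(Y-1)-(16-Y)^2(Y-3)=2(Y-4)^2(Y+24)$.

(ii) We first show that, for $y>1$,

$$\min\{B:\ P\in\Delta,\ \pi(P)\le1/y,\ \theta(P)\le\rho/y\}=y/J(y,\rho)^2.\tag{15}$$

Write $\theta(P)=v/y$. Then $(1-w)^2=Bv/y$ and $z=B(1-v/y)$. The constraint on $\pi$ says that $w^2\le z/(y-1)$. Therefore

$$1\le|1-w|+|w|\le\sqrt{\frac By}\Big(\sqrt v+\sqrt{\frac{y-v}{y-1}}\Big).$$

Equality is attained with the maximizing $v$, $B=y/J^2$ and $w=\sqrt{z/(y-1)}$. This proves (15).

The arguments of $\kappa$ in (8) are $1+u$ and $\rho u$. Fix $\beta$ and write $x=\chi(\beta)=uy$. If $y\le1$, the pair $P_0=P_1=(1,0)$ shows that $\Gamma=\infty$. If $y>1$, take $P_0=(1,0)$ and let $P_1$ attain (15). By (13),

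$$\Gamma(1+u,\rho u;x,\beta)\ge\frac{J^2}{x\beta^2y}=u^3y^2J^2\,\Omega(\beta)\ge c(\rho)\,u^3\,\Omega(u^{-2}),$$

since $\beta\le x^{-2}\le u^{-2}$. Theorem 1(i) now applies.

(iii) The lower bound follows from (ii) and the continuity of $c$. For the upper bound, fix $y>1$ and $\rho'>\rho$. Put $M=\lceil sy\rceil$ and $x=M/r$. By continuity of $\chi$, choose $\beta$ with $\chi(\beta)=(M+1)/r$. By (13), $\beta\to0$ and

$$\frac1{x\beta^2}\sim\Omega(0)\,(sy/r)^3 .$$

Eventually, every pair in the definition of $\Gamma(s/r,k/r;x,\beta)$ has $\pi(P_1)\le1/y$ and $\theta(P_1)\le\rho'/y$. By (15), its denominator is at least $x\beta^2y/J(y,\rho')^2$. Since $\sqrt A\le1+\sqrt B$ on $\Delta$, Minkowski's inequality gives

$$\sqrt{A_0+x\beta^2A_1}\le\sqrt{B_0+x\beta^2B_1}+\sqrt{1+x\beta^2}.$$

Theorem 1(ii) then yields

$$K\le\Big(1+J(y,\rho')\sqrt{\frac{1+x\beta^2}{x\beta^2y}}\Big)^2\sim y^2J(y,\rho')^2\,\Omega(0)\,(s/r)^3 .$$

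Minimize over $y$ and let $\rho'\downarrow\rho$.

(iv) We bound $\kappa(2,0)$. Let $x=\chi(\beta)$. If $x=1$, then $\Gamma(2,0;x,\beta)=\infty$, so assume $x>1$. For $\alpha=0$, (13) gives $1/\beta=x^2+D$ with $D=(a/\epsilon)(x^2-1)$. The pair $P_0=(1,0)$, $P_1=(x,x-1)$ satisfies the constraints. Its ratio is

$$\frac{\beta^{-2}+x^2}{x(x-1)}\ge\frac{2x^2+2xD+D^2}{x(x-1)}\ge\frac{2(1+\sqrt2)D}{x-1}\ge4(1+\sqrt2)\frac a\epsilon .$$

Theorem 1(i) completes the proof. ∎

To compare with (1), take $s=2r+k$ with $k>2r$, and $a=0$. Then $u\ge k/r$ and $\rho\ge1/3$. Apply (14) once with upper order $k$ and once with upper order one. For every $\epsilon>0$, equivalence holds under either of the conditions

$$\frac{U_k}{L_{2r+k}}<\frac{256}{27}\,\frac{k^3}{r^3},\qquad\qquad\frac{U_1}{L_{2r+k}}<\frac{27}4\,\frac{k^3}{r^3}.$$

Both left sides are at most the left side of (1). In the parameter range of [1], the right sides exceed that of (1) by factors of at least $75k^2$ and $54k^2$. Either condition therefore implies the main theorem of [1]. By Theorem 2(iii), neither $256/27$ nor $27/4$ can be replaced by a larger constant, even at a fixed rank.

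## V. Conclusion

Formula (7) gives the asymptotically exact threshold on $U_k/L_s$ for every concave penalty, every pair of orders and every lower bound on the nonzero singular values. For $TL_\alpha^\epsilon$ with $\alpha\le1/2$ and large $s/r$, the factor $\epsilon^{2-4\alpha}$ in (1) is replaced by $(1+a/\epsilon)^{2-4\alpha}$, and upper orders beyond $s/3$ do not change the leading term.

At finite sizes, Theorem 1 brackets $K(r,s,k)$ but does not evaluate it. Its two bounds differ by one unit in each order and by the rounding of $M$. In particular, we do not claim to improve [7], [8] in their range $a=0$, $s=k\le2r$. All results concern global minimizers and exact data.
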